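\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Density at Most $43/88$ for Snakes and Snakepits\\ via Corners and Hole Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A snakepit is an induced linear forest in the hypercube $Q_n$. Orland et al.\ showed that the largest edge count of a snakepit, divided by $2^n$, tends to a limit $\rho$ between $13/32$ and $1/2$. We prove that $\rho\le 43/88=1/2-1/88$. The same asymptotic bound follows for snakes and coils, where the best published bound was $1/2-1/10946$. The proof rests on an inequality that does not involve the dimension: two disjoint snakepits with $c$ components in total that leave $z$ vertices unused contain at most $43z+13c$ vertices.
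\end{abstract}

\section{Introduction}
The hypercube $Q_n$ is the graph on $\mathbb F_2^n$ in which two vectors are adjacent when their sum is a unit vector. Its induced paths are called \emph{snakes} and its induced cycles \emph{coils}. Finding the largest number $a(n)$ of edges in a snake is the snake-in-the-box problem of Kautz \cite{kautz}. Orland et al.\ \cite{orland} relaxed the problem to \emph{snakepits}, induced subgraphs whose components are all paths. For the largest edge count $\Lambda(n)$ of a snakepit they proved
\[
 \frac{13}{32}\le\rho:=\lim_{n\to\infty}\frac{\Lambda(n)}{2^n}\le\frac12 .
\]

Cutting a snakepit along a rarely used coordinate gives two nearly disjoint snakepits in $Q_{n-1}$. To lower the upper bound, one must show that such a pair leaves many vertices unused. We call these vertices \emph{holes}. There are two parts to the task.

\emph{Finding holes} is a local matter. Every turn of a path has a \emph{corner}, the fourth vertex of the square it spans, and the other snakepit has very little freedom near that corner.

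\emph{Sharing holes} is a global matter. A hole has as many neighbors as the cube has dimensions, so many turns could all lead to the same hole.

Our contributions are the following.
\begin{itemize}
\item \textbf{A gap of $1/88$ for snakepits.} We prove $\rho\le43/88$, with a finite bound on $\Lambda(n)$ that is below $2^{n-1}$ for every $n\ge58$ (Theorem~\ref{thm:main}).
\item \textbf{A larger gap for snakes and coils.} The same bound multiplies the published gap below $1/2$ by more than $120$ (Table~\ref{tab:bounds}).
\item \textbf{An inequality for pairs.} In every dimension, the size of two disjoint snakepits is bounded linearly by their holes and components (Theorem~\ref{thm:pair}).
\end{itemize}
The lower bound $13/32$ and the record snakes of \cite{orland} are not improved here.

Sections~\ref{sec:corners} and \ref{sec:sharing} treat the local and global parts, and Section~\ref{sec:box} combines them. The appendices contain the full proofs.

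\begin{table}[h]
\centering
\caption{Upper bounds on asymptotic density. Here $b(n)$ is the largest length of a coil.}
\label{tab:bounds}
\begin{tabular}{lcc}
\toprule
quantity & this paper & previous bound\\
\midrule
$\rho$ & $\mathbf{43/88\approx0.48864}$ & $1/2$ \cite{orland}\\
$\limsup a(n)/2^n$ & $\mathbf{43/88}$ & $2736/5473\approx0.49991$ \cite{gap}\\
$\limsup b(n)/2^n$ & $\mathbf{43/88}$ & $2736/5473$ \cite{gap}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Abbott and Katchalski \cite{ak} constructed snakes of density $77/256$, and Taylor \cite{taylor} raised this to $17/48$. The upper bounds for coils in \cite{snevily,zemor,lp} all have the form $(1/2-o(1))2^n$. The bound $\rho\le1/2$ in \cite{orland} comes from Huang's theorem \cite{huang}.

The closest work is that of Byrnes, Harley and Spinu \cite{gap}, who proved a constant gap for a single snake or coil. They use a translation argument related to that of Z\'emor \cite{zemor}. Our proof has the same two-round outline as theirs: first separate the two snakepits at the holes, then separate vertices with different pairs of edge directions at a larger set of sites. It also shares their device of passing to the second common neighbor of two vertices, with boundedly many exceptions per vertex. Combining second common neighbors with a degree count and a Hall or Menger argument goes back to Lehman and Ron \cite{lr}.

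The gain has three sources. We account for individual vertices through their corners, where \cite{gap} uses windows of eight vertices. Our first round is weighted, so a vertex that conflicts with only one hole is cheap. Our second round deletes at most three or five vertices per site, compared with forty in \cite{gap}. The only outside results we use are Hall's theorem and the max-flow min-cut theorem.

\section{Snakepits, Holes and Corners}
A \emph{direction} is a unit vector of $\mathbb F_2^n$. We identify a snakepit $F$ with its vertex set and write $e(F)$ and $c(F)$ for its numbers of edges and components, so that $|F|=e(F)+c(F)$. As in \cite{orland}, $L(n,k)$ is the largest value of $e(F)$ over snakepits in $Q_n$ with $k$ components.

Fix vertex-disjoint snakepits $A$ and $B$ in one cube, and call them the two \emph{pits}. Put $c=c(A)+c(B)$. The set of \emph{holes} is the complement $Z$ of $A\cup B$.

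\begin{definition}[Types and corners]
The \emph{path neighbors} of $x\in A\cup B$ are its neighbors in its own pit. Its \emph{type} $\tau(x)$ is the set of directions leading to them. We call $x$ \emph{inner} if $|\tau(x)|=2$, and an \emph{end} otherwise. The \emph{corner} of an inner vertex $v$ of type $\{q,r\}$ is $\kappa(v)=v+q+r$.
\end{definition}
There are at most $2c$ ends. If $m\notin\tau(x)$, then $x+m$ is a hole or lies in the other pit. The same is true of $\kappa(v)$, because a pit contains no $4$-cycle.

\begin{definition}[Assignments]
An \emph{assignment} gives each hole to one of the pits. The hole then \emph{hits} its neighbors in that pit. Let $h(u)$ be the number of holes that hit $u\in A\cup B$. Let $H_1$ and $H_2$ be the numbers of vertices with $h=1$ and with $h\ge2$.
\end{definition}
An assignment does not change the pits. A hole adjacent to both $u\in A$ and $w\in B$ hits exactly one of them.

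\begin{example}[Two $8$-cycles]
Given a vertex $v$ and distinct directions $p,q,r,s$, define $a_i$ and $b_i$ for $i\in\mathbb Z/8$ as follows, where juxtaposition means addition.
\begin{equation}\label{eq:frame}
\begin{array}{c|cccccccc}
i&-3&-2&-1&0&1&2&3&4\\\hline
a_i+v&pqs&pq&q&0&r&rs&prs&pqrs\\
b_i+v&p&pr&pqr&qr&qrs&qs&s&ps
\end{array}
\end{equation}
The $a_i$ and the $b_i$ form two induced $8$-cycles that partition a $4$-cube. Our pits can follow these cycles for a while, but cannot complete either one.
\end{example}

\section{Bounding Snakepits: Finding Holes}
\label{sec:corners}
\begin{definition}[Frames and faults]
The tuple $(v;p,q,r,s)$ is a \emph{frame} if $a_{-2},\dots,a_2$ lie in one pit and $b_{-2},\dots,b_2$ lie in the other. A vertex $v$ that has a frame is \emph{regular}. A \emph{fault} is a triple $(x,y,m)$ in which $x$ and $y$ are adjacent vertices of different pits, $m\in\tau(y)$, and $x+m$ is a hole.
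\end{definition}

\paragraph{Vertices that are not regular.}
If the corner of such a vertex is inner, there is a fault at that corner. The count survives when several vertices share a corner.

\begin{lemma}\label{lem:fault}
Let $y$ be inner, and let $V$ be a set of inner vertices that have corner $y$ and are not regular. There are at least $|V|$ faults $(x,y,m)$ in which $x$ is a path neighbor of a member of $V$.
\end{lemma}

\paragraph{Regular vertices.}
At a regular vertex the pits follow the cycles of (\ref{eq:frame}). Where the pattern breaks off, there is a hole adjacent to both pits.

\begin{lemma}\label{lem:regular}
For every assignment, at most $2H_1+3H_2$ regular vertices $v$ satisfy $h(v)\le1$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:local}.

\section{Bounding Snakepits: Sharing Holes}
\label{sec:sharing}
\paragraph{Choosing the assignment.}
In the final count, a vertex hit $h$ times will cost $\varphi(h)$, where
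\[
\begin{array}{c|ccccccc}
h&0&1&2&3&4&5&\ge6\\\hline
\varphi(h)&0&8&12&14&16&17&18
\end{array}
\]

\begin{lemma}\label{lem:assign}
Some assignment satisfies $\sum_{u\in A\cup B}\varphi(h(u))\le38|Z|$.
\end{lemma}

\paragraph{Separating types.}
Lemma~\ref{lem:fault} says nothing about a corner that is a hole. We will place such corners in a set of sites and apply the next lemma. Say that a vertex $y$ \emph{sees} $x\in A\cup B$ if $y$ is adjacent to $x$ and is not in the pit of $x$.

\begin{lemma}\label{lem:types}
Let $j\ge1$, let $X$ be a set of inner vertices, and let $Y$ be a set of vertices, called sites. Suppose that at each site $y$, each $x\in X$ seen by $y$ blocks at most $j$ other members of $X$, and that the following holds.
\begin{quote}
If $y$ sees $x,x'\in X$ of different types and neither blocks the other at $y$, then $x+x'+y$ is a site that sees both.
\end{quote}
Then one can delete at most $(2j+1)|Y|$ members of $X$ so that no site sees two remaining members of different types.
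\end{lemma}
Both lemmas are proved in Appendix~\ref{app:global}.

\section{Snakepit-in-the-Box}
\label{sec:box}
\begin{theorem}\label{thm:pair}
Any two vertex-disjoint snakepits in a cube satisfy
\[
 |A|+|B|\le43|Z|+13c .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Take the assignment of Lemma~\ref{lem:assign}. The sites are the holes, the ends, and the path neighbors of vertices that are hit many times. Lemma~\ref{lem:regular} counts regular vertices. Among the other vertices, Lemma~\ref{lem:fault} counts those whose corner is not a site, and Lemma~\ref{lem:types} counts those whose corner is a site. Including the vertices set aside along the way, there are at most $\sum\varphi(h(u))+5|Z|+11c$ inner vertices. The complete count is in Appendix~\ref{app:count}.
\end{proof}

\begin{theorem}\label{thm:main}
For $n\ge2$ and every feasible $k$,
\[
 \Bigl(44-\frac{57}{n}\Bigr)L(n,k)+31k\le43\cdot2^{n-1}.
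\]
Consequently
\[
 b(n)-2\le a(n)\le\Lambda(n)\le\frac{43}{88-114/n}\,2^n,
 \qquad\text{and}\qquad \rho\le\frac{43}{88}.
\]
\end{theorem}
\begin{proof}
Let $F$ have $e$ edges and $k$ components. Some direction is used by $t\le e/n$ of its edges. Cutting along that direction gives two snakepits in $Q_{n-1}$ with $k+t$ components in total and exactly $t$ common vertices. Each common vertex has degree at most one in both snakepits. Deleting the common vertices from one of them therefore does not increase the number of components.

Apply Theorem~\ref{thm:pair} to the resulting disjoint pair:
\[
 e+k-t\le43\,(2^{n-1}-e-k+t)+13(k+t).
\]
This rearranges to $44e-57t+31k\le43\cdot2^{n-1}$, which gives the first claim. For the second, a snake is a snakepit, and deleting one vertex of a coil leaves a snake with two fewer edges.
\end{proof}

\section{Conclusion}
The limiting snakepit density lies between $13/32=0.40625$ and $43/88<0.4887$. Of the $43$ vertices allowed per hole in Theorem~\ref{thm:pair}, $38$ come from Lemma~\ref{lem:assign}, so the assignment step has the most room for improvement. Whether $\rho=13/32$, as asked in \cite{orland}, remains open.

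\appendix
\section{Finding Holes: Proofs}
\label{app:local}
\subsection{Proof of Lemma~\ref{lem:fault}}
Say $y\in B$, so $V\subseteq A$. Let $W$ be the set of path neighbors of members of $V$. All of them are adjacent to $y$. Call $(x,m)$ a \emph{mismatch} if $x\in W$ and $m\in\tau(y)\setminus\tau(x)$.

If $x\in W$ and $x+r\in V$, then the other path neighbor of $x+r$ is $y+r\in A$. Hence $r\in\tau(x)\setminus\tau(y)$. Since $|\tau(x)|\le2=|\tau(y)|$, the vertex $x$ has at least as many mismatches as it has neighbors in $V$. So there are at least $2|V|$ mismatches.

If a mismatch $(x,m)$ does not give a fault $(x,y,m)$, then $x+m\in B$. In that case $x+m$ is the path neighbor of $y+m$ other than $y$. This happens for at most one $x$ for each of the two directions $m$. There are thus at least $2|V|-2$ faults, which suffices when $|V|\ge2$.

Suppose that $V=\{v\}$, with $\tau(v)=\{q,r\}$, and that there is no fault. Then $v+q$ and $v+r$ have exactly one mismatch each, in different directions. Write $\tau(y)=\{p,s\}$ so that the mismatches are $(v+q,s)$ and $(v+r,p)$. Then $p\in\tau(v+q)$ and $s\in\tau(v+r)$, and both $v+q+s$ and $v+r+p$ lie in $B$. We saw above that $q,r\notin\tau(y)$. So $(v;p,q,r,s)$ is a frame, contrary to the choice of $V$. \qed

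\subsection{Proof of Lemma~\ref{lem:regular}}
A regular vertex has exactly two frames, $(v;p,q,r,s)$ and $(v;s,r,q,p)$. Passing from one to the other negates the indices in (\ref{eq:frame}). A frame is determined by either of the sequences $a_{-2},\dots,a_2$ and $b_{-2},\dots,b_2$. While discussing one frame, we let $A$ denote the pit of $a_0$.

\paragraph{The vertex $b_0$ is never regular.}
Otherwise $(b_0;q,p,s,r)$ would be a frame. This would put $a_4=b_0+p+s$, $a_3=a_4+q$ and $a_{-3}=a_4+r$ in $A$, completing a cycle.

\paragraph{Tickets.}
A frame may carry two kinds of ticket. Each consists of a hole and two of its neighbors in different pits:
\begin{itemize}
\item a \emph{first ticket}, if $b_3$ is a hole, with neighbors $a_0$ and $b_2$;
\item a \emph{second ticket}, if $a_{-3}$ is a hole, with neighbors $a_{-2}$ and $b_2$.
\end{itemize}
Each regular $v$ with $h(v)\le1$ issues tickets of total weight one, as follows. If $b_3$ or $a_{-3}$ is a hole in one of its frames, choose one such frame. Issue its first ticket if $b_3$ is a hole and its second ticket otherwise, with weight one.

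Now suppose that none of $b_{\pm3},a_{\pm3}$ is a hole. Since $b_3=v+s$ and $s\notin\tau(v)$, we have $b_3\in B$. The path neighbors of $b_2$ are then $b_1$ and $b_3$, so its neighbor $a_{-3}$ lies in $A$. Symmetrically, $b_{-3}\in B$ and $a_3\in A$. Thus $A$ contains $a_{-3},\dots,a_3$ and $B$ contains $b_{-3},\dots,b_3$. Each of $a_4$ and $b_4$ has two neighbors on each of these paths, so both are holes.

The tuple $(b_1;q,r,s,p)$ is then a frame, with vertices $a'_i=b_{1-i}$ and $b'_i=a_{-1-i}$. In it, both $b'_3=a_4$ and $a'_{-3}=b_4$ are holes. Issue its second ticket with weight $1/2$, and do the same for the symmetric frame at $b_{-1}$. Such a frame determines $v$, because $v=b'_{-1}$.

A second ticket is issued with weight one only in a frame whose $b_3$ is not a hole. It follows that every ticket has total weight at most one, and the tickets of one frame have total weight at most $3/2$.

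\paragraph{Charging.}
Charge each ticket to the one of its two named neighbors that its hole hits. A vertex $u$ can be charged in four roles. Each role specifies a side of $u$ along its path:
\begin{center}
\begin{tabular}{clll}
\toprule
role & ticket and position & successive directions from $u$ & hole\\
\midrule
1 & first, $u=a_0$ & $r,s$ & $u+s$\\
2 & first, $u=b_2$ & $r,s,p,q$ & $u+q$\\
3 & second, $u=b_2$ & $r,s,p,q$ & $u+p$\\
4 & second, $u=a_{-2}$ & $p,q,r,s$ & $u+s$\\
\bottomrule
\end{tabular}
\end{center}
Fix $u$ and a side. Each role determines its frame, and roles 2 and 3 determine the same frame. The vertex two steps from $u$ is regular in role 4, and is the non-regular vertex $b_0$ in roles 2 and 3. So role 4 excludes roles 2 and 3.

The hole is reached from $u$ by the second direction on that side in role 1, by the third in role 3, and by the fourth in roles 2 and 4. These directions are distinct, so roles that occur together have different holes. Hence a vertex with $h(u)=1$ receives at most one per side. If $h(u)\ge2$, role 1 does not occur, because $u$ issued no tickets. Such a vertex receives at most $3/2$ per side. The total weight is therefore at most $2H_1+3H_2$. \qed

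\section{Sharing Holes: Proofs}
\label{app:global}
\subsection{Proof of Lemma~\ref{lem:assign}}
We assign the holes in batches and make payments to the vertices of $A\cup B$. A hole is \emph{open} until it is assigned. A vertex is \emph{active} until it is \emph{retired}. For an active vertex $u$, let $t(u)$ be its number of hits so far and $d(u)$ its number of adjacent open holes. We maintain that an active vertex has been paid $8t(u)$.

Retiring $u$ costs a further
\[
 R(u)=\max\{0,\ \varphi(t(u)+d(u))-8t(u)\}.
\]
The function $\varphi$ is nondecreasing and $\varphi(h)\le8h$. So every vertex, retired or not, ends with at least $\varphi(h(u))$. Whenever $t(u)\ge3$ we retire $u$ at no cost. Active vertices therefore have $t(u)\le2$, and the values of $R$ are
\[
\begin{array}{c|ccccccc}
d&0&1&2&3&4&5&\ge6\\\hline
t=0&0&8&12&14&16&17&18\\
t=1&0&4&6&8&9&10&10\\
t=2&0&0&0&1&2&2&2
\end{array}
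\]
Every entry satisfies
\begin{equation}\label{eq:price}
 R(u)\,\bigl(d(u)+1+t(u)\bigr)\le\bigl(22-8t(u)\bigr)\,d(u).
\end{equation}
For the last column it is enough to check $d=6$, since $d/(d+1+t)$ increases with $d$.

A \emph{move} assigns a nonempty set $S$ of open holes to one pit $P$. For each active $u\in P$ we either retire $u$ or pay $8$ for each new hit, whichever is cheaper. Writing $N(u)$ for the set of cube neighbors of $u$, the move costs
\[
 \sum_{u\in P\text{ active}}\min\{R(u),\ 8\,|N(u)\cap S|\}.
\]
It suffices to show that, while open holes remain, some move costs at most $38|S|$. Suppose not. Then there is $C>38$ such that every move costs at least $C|S|$.

\paragraph{A flow.}
Fix a pit $P$. Join a source to each open hole with capacity $C$. Join each open hole to its active neighbors in $P$ with capacity $8$, and each active $u\in P$ to a sink with capacity $R(u)$. Consider a cut whose source side contains exactly the open holes in $S$. Its capacity is at least $C$ times the number of other open holes, plus the cost of assigning $S$ to $P$. By max-flow min-cut, some flow saturates all source edges.

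Doing this for both pits gives numbers $f(u,z)\in[0,8]$, for active $u$ adjacent to open $z$, with
\[
 \sum_z f(u,z)\le R(u),\qquad \sum_{u\in A}f(u,z)=\sum_{u\in B}f(u,z)=C .
\]

\paragraph{A degree count.}
Fix an open hole $z$. Let $u$ and $w$ be active neighbors of $z$ in different pits, and let $z'=u+w+z$ be their other common neighbor. Say that $w$ \emph{blocks} $u$ if $z'$ is a path neighbor of $w$ or an assigned hole that hits $w$. Then $w$ blocks at most $2+t(w)$ vertices. If neither of $u,w$ blocks the other, $z'$ is an open hole.

Let $\beta(u,z)$ count the active neighbors of $z$ in the pit opposite to $u$ that do not block $u$. All but at most $2+t(u)$ of them give distinct open holes $z'\ne z$ adjacent to $u$. Counting $z$ as well, we get $d(u)+1+t(u)\ge\beta(u,z)$.

Now sum over the active neighbors $u$ of $z$ in one pit, and let $w$ range over those in the other:
\begin{align*}
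 \sum_u f(u,z)\bigl(d(u)+1+t(u)\bigr)
 &\ge\sum_w\ \sum_{u\text{ not blocked by }w}f(u,z)\\
 &\ge\sum_w\bigl(C-8(2+t(w))\bigr)
 >\sum_w\bigl(22-8t(w)\bigr).
\end{align*}
The last step is strict because $z$ sends flow into both pits, so some $w$ exists. Summing over all open holes and both pits gives
\[
 \sum_u R(u)\bigl(d(u)+1+t(u)\bigr)>\sum_w\bigl(22-8t(w)\bigr)d(w),
\]
where both sums run over all active vertices. This contradicts (\ref{eq:price}). \qed

\subsection{Proof of Lemma~\ref{lem:types}}
Put $\ell=2j+1$. Call a site \emph{mixed} if it sees members of $X$ of two different types. We show by induction on the number of mixed sites that $\ell$ deletions per mixed site suffice. Deleting members of $X$ preserves the hypothesis and creates no mixed site.

Suppose there is a mixed site. At each mixed site $y$ choose a most frequent type, and let $M(y)$ consist of the members of $X$ seen by $y$ that have another type. If some nonempty set $Y'$ of mixed sites has $|\bigcup_{y\in Y'}M(y)|\le\ell|Y'|$, delete this union and apply induction.

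Otherwise, Hall's theorem gives disjoint sets $P(y)\subseteq M(y)$ of size $\ell$, and these do not exhaust $\bigcup_y M(y)$. Let $\deg(x)$ be the number of mixed sites that see $x$, and $\deg(y)$ the number of members of $X$ seen by $y$. With $y$ ranging over mixed sites,
\[
 \sum_y\deg(y)=\sum_{x\in X}\deg(x)>\sum_y\sum_{x\in P(y)}\deg(x).
\]
We reach a contradiction by showing $\sum_{x\in P(y)}\deg(x)\ge\deg(y)$ for every mixed $y$.

Fix $y$ and write $P=P(y)$. Let $y$ see $N_i$ members of the $i$th type, of which $\ell_i$ lie in $P$. Give the chosen most frequent type the index $0$, so $\ell_0=0$. Let $G$ count the ordered pairs $(x,x')$ seen by $y$ such that $x\in P$, the types differ, and neither blocks the other. For fixed $x$, these pairs give distinct mixed sites $x+x'+y\ne y$ that see $x$. Hence $\sum_{x\in P}\deg(x)\ge\ell+G$.

The number of unordered pairs of different types inside $P$ is
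\[
 \pi=\binom\ell2-\sum_i\binom{\ell_i}2=j\ell-\sum_i\binom{\ell_i}2 .
\]
Let $\beta_1\le\pi$ count those in which one member blocks the other. Let $\beta_2$ count the pairs in which a member of $P$ blocks a vertex outside $P$. Then $\beta_1+\beta_2\le j\ell$.

A vertex of the $i$th type outside $P$ differs in type from $\ell-\ell_i$ members of $P$ and blocks at most $j$ of them. Therefore
\begin{align*}
 G&\ge2(\pi-\beta_1)-\beta_2+\sum_i(N_i-\ell_i)\max\{0,j+1-\ell_i\}\\
  &\ge-\sum_i\binom{\ell_i}2+\sum_i(N_i-\ell_i)\max\{0,j+1-\ell_i\}.
\end{align*}
Since $\deg(y)=\ell+\sum_i(N_i-\ell_i)$, it is enough to prove
\[
 jN_0\ge\sum_i\binom{\ell_i}2+\sum_{i:\ \ell_i>j}(N_i-\ell_i).
\]
Let $\lambda=\max_i\ell_i$, so that $\lambda\le N_0$ and $\lambda\le2j+1$. The first sum is at most $\ell(\lambda-1)/2\le j\lambda$. The second has at most one term, and is at most $N_0-\lambda\le j(N_0-\lambda)$. Adding the two bounds finishes the proof. \qed

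\section{Proof of Theorem~\ref{thm:pair}}
\label{app:count}
Fix the assignment of Lemma~\ref{lem:assign}. Orient every path, and write $x^-$ and $x^+$ for the predecessor and successor of $x$. We make one count for each $j\in\{1,2\}$ and then average the two.

Put $\mu=2j+2$. Let $Y$ consist of the holes, the ends, and the path neighbors of all vertices $u$ with $h(u)>\mu$. Every vertex outside $Y$ is inner, and
\begin{equation}\label{eq:sites}
 |Y|\le|Z|+2c+2\,|\{u:h(u)>\mu\}|.
\end{equation}
Place each inner vertex $v$ in the first of these classes that applies:
\begin{itemize}
\item[$V_1$:] a path neighbor of $v$ is hit, or $h(v)\ge2$, or $v^+$ is an end;
\item[$V_2$:] $v$ is regular;
\item[$V_3$:] $\kappa(v)\notin Y$;
\item[$V_4$:] $\kappa(v)\in Y$.
\end{itemize}
The definition of $V_1$ and Lemma~\ref{lem:regular} give
\begin{equation}\label{eq:first}
 |V_1|\le2H_1+3H_2+c,\qquad |V_2|\le2H_1+3H_2 .
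\end{equation}
Let $X=\{v^+:v\in V_4\}$, so $|X|=|V_4|$. Every $x\in X$ is inner and satisfies $h(x)=0$, $h(x^-)\le1$ and $\kappa(x^-)\in Y$.

\paragraph{Faults.}
Let $\mathcal F$ be the set of faults $(x,y,m)$ with $h(x)=0$ and $y\notin Y$. The hole $x+m$ of such a fault is adjacent to $x$ and to $u=y+m$, so it hits $u$. Also $h(u)\le\mu$, because $y\notin Y$. The fault is determined by $u$, the hole, and $m\in\tau(u)$. Thus each $u$ accounts for at most $2h(u)$ faults.

Call a fault a \emph{corner fault} if $y$ is the corner of a path neighbor of $x$. Applying Lemma~\ref{lem:fault} at each corner shows that $\mathcal F$ contains at least $|V_3|$ corner faults. Let $X_1$ be the set of $x\in X$ that are the first entry of a fault in $\mathcal F$ that is not a corner fault. Then
\begin{equation}\label{eq:faults}
 |V_3|+|X_1|\le|\mathcal F|\le\sum_{u:\ h(u)\le\mu}2h(u).
\end{equation}

\paragraph{Strays.}
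A \emph{stray} of $x\in X$ is a neighbor $y\notin Y$ in the other pit such that $\tau(y)\ne\tau(x)$ and $y$ is not the corner of a path neighbor of $x$. For any inner $x$, let $g(x)$ count the hit vertices that have a path neighbor with corner $x$. Put
\[
 \sigma(x)=g(x)+h(x^-)+h(x^+).
\]
We claim that each $x\in X\setminus X_1$ has at most $\sigma(x)$ strays.

Say $x\in A$, and let $y\in B$ be a stray. Both are inner, so there are $m\in\tau(y)\setminus\tau(x)$ and $m'\in\tau(x)\setminus\tau(y)$. Since $x\notin X_1$, the vertex $x+m$ is not a hole. So it lies in $B$, and $x=\kappa(y+m)$. Hence at most $g(x)$ strays are hit.

Next, $y+m'\notin B$ by the choice of $m'$. Also $y+m'\notin A$, since otherwise $y=\kappa(x+m')$. So $y+m'$ is a hole adjacent to $y$ and to $x+m'\in\{x^-,x^+\}$. If $y$ is not hit, this hole hits $x+m'$. Given $x$, the hole and the vertex $x+m'$ determine $y$. Hence at most $h(x^-)+h(x^+)$ strays are not hit. This proves the claim.

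Let $W_j$ be the set of inner $x$ with $h(x^-)\le1$ and $\sigma(x)\ge j$. The function $\sigma$ does not depend on $j$, and $\sum_x g(x)\le2(H_1+H_2)$. Summing over the inner $x$ with $h(x^-)\le1$,
\begin{align}
 |W_1|+|W_2|=\sum_x\min\{2,\sigma(x)\}
 &\le\sum_x\bigl(g(x)+h(x^-)+\min\{2,h(x^+)\}\bigr)\notag\\
 &\le2(H_1+H_2)+H_1+(H_1+2H_2)\notag\\
 &=4(H_1+H_2).\label{eq:strays}
\end{align}
Put $X_0=X\setminus(X_1\cup W_j)$. Each member of $X_0$ has at most $j-1$ strays.

\paragraph{Applying Lemma~\ref{lem:types}.}
Let $y\in Y$ see distinct $x,x'\in X_0$. These lie in the same pit. This is clear if $y$ is in a pit, and if $y$ is a hole it follows from $h(x)=h(x')=0$.

Put $y'=x+x'+y$. Let $x$ block $x'$ at $y$ if
\[
 y'=x^+,\qquad\text{or}\qquad y'=\kappa(x^+)\notin Y,\qquad\text{or}\qquad y'\text{ is a stray of }x,
\]
where the second case requires $x^+$ to be inner. In the first case $\kappa(x^+)=y\in Y$, so the first two cases cannot both occur for one $x$. Given $x$ and $y$, the vertex $y'$ determines $x'$. Thus $x$ blocks at most $j$ vertices at $y$.

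Suppose that $\tau(x)\ne\tau(x')$ and neither blocks the other. Then $y'$ is not in their pit, since it would be the successor of one of them. Suppose $y'\notin Y$. Then $y'$ lies in the other pit and differs in type from one of the two, say $x$. It is not a stray of $x$, and it is not $\kappa(x^-)\in Y$. So $y'=\kappa(x^+)$, and $x$ blocks $x'$, a contradiction. Hence $y'$ is a site that sees both.

Lemma~\ref{lem:types} now lets us delete at most $(2j+1)|Y|$ members of $X_0$ so that no site sees two types. We claim that the map $x\mapsto\kappa(x^-)\in Y$ is injective on what remains.

Suppose that distinct remaining $x,x'$ have the same image $y$. Then $y$ sees both, so they have the same pit and the same type. Write
\[
 x=y+p,\quad x^-=x+q,\qquad x'=y+p',\quad (x')^-=x'+q'.
\]
The predecessors of $x^-$ and $(x')^-$ are $y+q$ and $y+q'$. So $q\ne q'$, and the common type is $\{q,q'\}$. This type contains neither $p$ nor $p'$, because $y$ is outside the pit. The pit then contains the cycle with offsets
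\[
 p,\quad p+q,\quad q,\quad p'+q,\quad p',\quad p'+q',\quad q',\quad p+q'
\]
from $y$, which is impossible. Therefore
\begin{equation}\label{eq:rest}
 |X_0|\le(2j+1)|Y|+|Y|=\mu|Y|.
\end{equation}

\paragraph{The total.}
Let $I$ be the number of inner vertices. Since $|V_4|\le|X_0|+|X_1|+|W_j|$, inequalities (\ref{eq:sites}), (\ref{eq:first}), (\ref{eq:faults}) and (\ref{eq:rest}) give
\[
 I\le4H_1+6H_2+c+|W_j|+2\sum_u\min\{h(u),\mu\}+\mu\,(|Z|+2c).
\]
Average over $j=1,2$, for which $\mu=4,6$, and use (\ref{eq:strays}):
\begin{align*}
 I&\le6H_1+8H_2+\sum_u\bigl(\min\{h(u),4\}+\min\{h(u),6\}\bigr)+5|Z|+11c\\
  &=\sum_u\varphi(h(u))+5|Z|+11c\\
  &\le43|Z|+11c .
\end{align*}
Adding the at most $2c$ ends gives $|A|+|B|\le43|Z|+13c$. \qed

\end{document}
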